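# From the Maximum Principle to Dynamic Programming: Rectifiable Syntheses in Deterministic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a synthesis is optimal because all its trajectories satisfy the maximum principle. The problems are deterministic and finite-dimensional, with fixed horizon, free endpoint, and an arbitrary control set. For data with bounded continuous derivatives in the state, a synthesis of extremals is shown to be optimal if its cost is continuous, its initial adjoint is measurable, and its trajectories over almost every coordinate line form a countably rectifiable set. When the derivatives are also Lipschitz, this regularity is almost surely necessary after a random perturbation of the running cost. The perturbation may be arbitrarily small in any Hölder class $C^\gamma$ in time with $\gamma<1$. If the control enters additively, every $\gamma<3$ is allowed, with rectifiability taken in a weaker norm. Under Filippov's compactness and convexity conditions, the perturbed problems therefore have rectifiable optimal syntheses, in every dimension. Continuity cannot replace rectifiability: a $C^\infty$ problem in $R^7$ has a Hölder continuous feedback which satisfies the maximum principle from every initial point and is not optimal.

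**Key Words.** Optimal control, maximum principle, dynamic programming, regular synthesis, rectifiability, generic properties.

## 1. Introduction

For an initial time and state $(s,y)\in[0,1)\times R^d$, let $C_{sy}$ be the problem

$$\text{minimize}\quad J(s,y;u)=\int_s^1L(t,x(t),u(t))\,dt+h(x(1)),\tag{1a}$$

$$\text{subject to}\quad \dot x(t)=f(t,x(t),u(t))\ \text{ a.e.},\qquad x(s)=y.\tag{1b}$$

The controls are the measurable functions with values in an arbitrary set $\Gamma\subset R^m$. The infimum of (1a) is the value function $V(s,y)$, and $V(1,\cdot)=h$. Put

$$H(t,x,u,p)=-(p,f(t,x,u))-L(t,x,u),\qquad \mathcal H(t,x,p)=\sup_{u\in\Gamma}H(t,x,u,p).$$

Each admissible pair $(x,u)$ has an adjoint function $\psi$, given by

$$\dot\psi(t)=H_x(t,x(t),u(t),\psi(t)),\qquad\psi(1)=h_x(x(1)).\tag{2}$$

The pair is an *extremal* if

$$H(t,x(t),u(t),\psi(t))=\mathcal H(t,x(t),\psi(t)),\quad\text{a.e. }t\in[s,1].\tag{3}$$

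According to the maximum principle (MP), optimal pairs are extremals. Dynamic programming (DP) characterizes $V$ through the equation

$$-V_t+\mathcal H(t,x,V_x)=0.\tag{4}$$

Zhou (Ref. 1) connected the two without assuming that $V$ is smooth. Along an optimal pair,

$$D_x^-V(t,x(t))\subset\{\psi(t)\}\subset D_x^+V(t,x(t)),\tag{5}$$

where $D_x^-$ and $D_x^+$ are the Fréchet subdifferential and superdifferential. Clarke and Vinter (Ref. 2) had obtained an analogue for generalized gradients.

Relation (5) starts from a pair already known to be optimal, and its converses (Refs. 3, 4) require knowledge of $V$. In solving a problem one usually has neither. One has a synthesis of extremals, computed from the MP, and needs to know whether its cost is $V$.

The theory of regular synthesis addresses this question. It calls for a notion of regularity strong enough to imply optimality and weak enough to be possessed by optimal syntheses. Sufficiency theorems are due to Boltyanskii (Ref. 5) for piecewise smooth syntheses, and to Piccoli and Sussmann (Ref. 6) under a weak differentiability condition outside a thin set. Recent local results based on fields of extremals are in Refs. 7, 8.

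Existence has been much harder. It is known for normal linear systems and under strong structural hypotheses (Brunovský, Refs. 9, 10), for analytic single-input systems in the plane (Sussmann, Ref. 11), and for generic planar systems (Ref. 12). In high dimension, chattering extremals cannot be removed by perturbation (Kupka, Ref. 13). Generic results in arbitrary dimension, such as Ref. 14, rely on a smooth Hamiltonian system. We know of no notion of regularity for which both sufficiency and generic existence have been proved for nonlinear systems of any dimension with a general control set.

This paper shows that rectifiability of the set of trajectories is such a notion.

(i) Under the assumptions of Ref. 1, a rectifiable synthesis of extremals with continuous cost and measurable initial adjoint is optimal (Theorem 3.1). No regularity of the controls is needed.

(ii) Suppose that the derivatives in $x$ are Lipschitz, and add to $L$ the term $(A(t),f)$, where $A$ is a suitable small Gaussian path of class $C^\gamma$, $\gamma<1$. Then, almost surely, the conditions in (i) are necessary and sufficient for optimality. With additive control and a weaker norm, any $\gamma<3$ is allowed (Theorems 3.2 and 3.3).

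(iii) A continuous synthesis of extremals need not be optimal, even for $C^\infty$ data. Moreover, the perturbation in (ii) cannot be omitted (Theorem 3.4).

Our notion is weaker than a stratification, and we assert nothing about the number of switchings. Unlike Refs. 5, 6, we do not treat terminal constraints.

Several ideas are borrowed. Linear perturbations were used by Mañé (Ref. 15) to obtain unique minimizers. Averaging a concave function of a random field is standard for disordered systems (Ref. 16). Rough perturbations in time are known to regularize differential equations (Ref. 17), although that mechanism is not used here. The example in (iii) is a dynamical relative of Whitney's function that is nonconstant on a connected set of critical points (Ref. 18).

## 2. Extremals and Regular Syntheses

The following assumptions, which are those of Ref. 1, hold throughout.

(A1) $f$ and $L$ are continuous, and their continuity in $(t,x)$ is uniform in $u\in\Gamma$.

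(A2) $f(t,\cdot,u)$, $L(t,\cdot,u)$, and $h$ are of class $C^1$.

(A3) $|f_x|+|L_x|+|h_x|\le K$ and $|f|+|L|\le K(1+|x|)$.

Two more are used only where stated.

(A4) $f_x$, $L_x$, and $h_x$ are $K$-Lipschitz in $x$.

(A5) The control enters additively; that is, $f_x$ and $L_x$ do not depend on $u$.

By (A1)–(A3), $\mathcal H$ is continuous, $V$ is locally Lipschitz, and all adjoint functions are bounded by one constant $M$. Trajectories starting in a bounded set have uniformly bounded positions and velocities.

**Theorem 2.1.** (Ref. 1) Every optimal pair is an extremal and satisfies (5) for all $t\in[s,1]$. In particular, $\psi(s)=V_y(s,y)$ whenever this derivative exists.

**Definition 2.1.** A *synthesis* assigns to each $(s,y)$ an admissible pair $(x_{sy},u_{sy})$ of $C_{sy}$ in such a way that its cost $W(s,y)=J(s,y;u_{sy})$, with $W(1,\cdot)=h$, satisfies

$$W(s,y)=\int_s^tL(\theta,x_{sy}(\theta),u_{sy}(\theta))\,d\theta+W(t,x_{sy}(t)),\quad s\le t\le1.\tag{6}$$

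It is *extremal* [resp., *optimal*] if all its pairs are.

Identity (6) holds when the final portion of each pair again belongs to the family, as for a feedback with unique trajectories. It also holds for every family of optimal pairs.

For $q\in\{0,1\}$, let

$$E_q=R^d\times R^d\times H^{-q}(s,1;R^d),$$

where $H^0=L^2$, and $\|x\|_{H^{-1}}$ is the least $L^2$-norm of a primitive of $x$. Given a synthesis with adjoint functions $\psi_{sy}$, write

$$Z_s(y)=(y,\ x_{sy}(1),\ x_{sy}(\cdot))\in E_q,\qquad p(s,y)=\psi_{sy}(s).$$

**Definition 2.2.** A synthesis is *$H^{-q}$-regular* if:

(R1) $W$ is continuous on $[0,1]\times R^d$, and $p$ is Lebesgue measurable;

(R2) for each coordinate vector $e_i$ and a.e. $(s,\bar y)$, the set $\{Z_s(\bar y+re_i):r\in R\}$ is covered by countably many Lipschitz curves $[0,1]\to E_q$.

**Remark 2.1.** Condition (R2) holds if $R^d$ is a countable union of sets on each of which $Z_s$ is Lipschitz. It also holds if $Z_s$ has locally bounded variation on the lines in question. Thus, the trajectories may jump on a dense set of initial states. Clearly, $L^2$-regularity implies $H^{-1}$-regularity.

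**Lemma 2.1.** Let $q=0$, or let $q=1$ and assume (A4), (A5). Fix an extremal synthesis, a time $s<1$, and a bounded set $B\subset R^d$. Put

$$\mathcal R(y,y')=W(s,y')-W(s,y)-(p(s,y),y'-y).$$

There is a map $\eta$ from $B$ into a separable metric space such that, for points of $B$,

$$|\mathcal R(y,y')|\le C\|Z_s(y')-Z_s(y)\|_{E_q},\tag{7a}$$

$$\mathcal R(y,y_n)=o(\|Z_s(y_n)-Z_s(y)\|_{E_q}),\quad\text{whenever }\eta(y_n)\to\eta(y).\tag{7b}$$

**Proof.** Let $(x,u,\psi)$ and $(x',u',\psi')$ correspond to $y$ and $y'$, and put $\Delta x=x'-x$. Substitute $L=-H-(\psi,f)$ in both costs and integrate by parts. By (2),

$$\begin{aligned}\mathcal R(y,y')={}&\int_s^1\{H(t,x,u,\psi)-H(t,x',u',\psi)+(H_x(t,x,u,\psi),\Delta x)\}\,dt\\&+h(x'(1))-h(x(1))-(h_x(x(1)),\Delta x(1)).\end{aligned}$$

By (3), $H(t,x,u,\psi)\ge H(t,x,u',\psi)$. Hence,

$$\mathcal R(y,y')\ge\int_s^1(G,\Delta x)\,dt+(g,\Delta x(1)),\tag{8}$$

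where

$$G(t)=H_x(t,x,u,\psi)-\int_0^1H_x(t,x+\theta\Delta x,u',\psi)\,d\theta,$$

$$g=\int_0^1h_x(x(1)+\theta\Delta x(1))\,d\theta-h_x(x(1)).$$

Moreover,

$$\mathcal R(y,y')+\mathcal R(y',y)=(\psi'(s)-\psi(s),y'-y).\tag{9}$$

So (8), applied in both orders, bounds $\mathcal R$ from both sides.

Let $Q$ be a closed ball containing all the trajectories starting in $B$, and put $D_y(t)=(f_x,L_x)(t,\cdot,u(t))\in C(Q)$. This function of $t$ is bounded. It is strongly measurable, since its value at each point of $Q$ is measurable in $t$. Define

$$\eta(y)=(x,\psi,D_y)\in H^1(s,1)\times C[s,1]\times L^2(s,1;C(Q)).$$

This space is separable.

Let $q=0$. Since $G$ and $g$ are bounded, (7a) follows. Furthermore,

$$|G(t)|\le C\|D_{y'}(t)-D_y(t)\|_{C(Q)}+C\operatorname{osc}\{D_y(t);[x(t),x'(t)]\},$$

and the same bound holds for the function $G$ associated with the reverse order. If $y'=y_n$ and $\eta(y_n)\to\eta(y)$, the right side tends to zero in $L^2$, by dominated convergence. Also, $g\to0$ and $\psi'(s)\to\psi(s)$. This gives (7b).

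Let $q=1$. By (A4) and (A5), $|G|\le C|\Delta x|$ and $|g|\le C|\Delta x(1)|$. Let $l$ be the affine function which agrees with $\Delta x$ at $s$ and $1$. Splitting one factor $\Delta x$ as $(\Delta x-l)+l$ and integrating by parts, we get

$$\|\Delta x\|_{L^2}^2\le\|\Delta x\|_{H^{-1}}\|\Delta\dot x\|_{L^2}+\tfrac12\|\Delta x\|_{L^2}^2+\tfrac12\|l\|_{L^2}^2.$$

Therefore,

$$\mathcal R(y,y')\ge-C\|\Delta x\|_{H^1}\|Z_s(y')-Z_s(y)\|_{E_1}.$$

Together with (9), this gives (7a) and (7b). □

The next lemma is a chain rule which requires no measurability of $\eta$. Its last step is Zygmund's monotonicity argument (Ref. 19).

**Lemma 2.2.** Let $I$ be a compact interval, $E$ a Banach space, and $Z:I\to E$ a map whose range is covered by countably many Lipschitz curves. Assume that $\ell(Z(r))=r$ for a continuous affine functional $\ell$. Let $w:I\to R$ be continuous, let $p:I\to[-M,M]$, and let $\eta$ map $I$ into a separable metric space. Suppose that

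$$\mathcal R(r,r')=w(r')-w(r)-p(r)(r'-r)$$

satisfies (7a) and (7b), with $Z$ in place of $Z_s$. Then, $w$ is $M$-Lipschitz and $w'=p$ a.e.

**Proof.** Let $c$ be one of the curves. Put $\rho=\ell\circ c$ and $T=c^{-1}(Z(I))$, so that $c=Z\circ\rho$ on $T$. By (7a), $w\circ\rho$ is Lipschitz on $T$. Extend it to a Lipschitz function $\omega$ on $[0,1]$.

For each member $U$ of a countable base of the metric space, the set $\{\theta\in T:\eta(\rho(\theta))\in U\}$ has only countably many points which are isolated from one side. Hence, all but countably many $\theta\in T$ can be approached from either side by points $\theta_n\in T$ with $\eta(\rho(\theta_n))\to\eta(\rho(\theta))$. Call such a $\theta$ *good* if, in addition, $\rho$ and $\omega$ are differentiable there. By (7b),

$$\omega'(\theta)=p(\rho(\theta))\rho'(\theta)\quad\text{at every good }\theta.\tag{10}$$

Let $T_0$ consist of the points of $T$ which are not good, together with the good points where $\rho'=0$. For every constant $k$, the Lipschitz functions $\rho$ and $\omega-k\rho$ have derivative zero at almost all points of $T_0$. Thus, they map $T_0$ to null sets. Let $N$ be the union of the sets $\rho(T_0)$ over all the curves. Then, $N$ is null, and so is its image under $w_k(r)=w(r)-kr$.

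Every $r\in I\setminus N$ equals $\rho(\theta)$ for some curve and some good $\theta$ with $\rho'(\theta)\ne0$. Approaching $\theta$ from the appropriate side and using (10), we find $r_n>r$ such that

$$r_n\to r,\qquad\frac{w(r_n)-w(r)}{r_n-r}\to p(r).\tag{11}$$

Take $k>M$, and suppose that $w_k(a)<w_k(b)$ for some $a<b$. Choose a level between these two values which is not in $w_k(N)$. Let $r$ be the last point of $[a,b]$ at which $w_k$ attains it. Then, $r\notin N$ and $w_k>w_k(r)$ on $(r,b]$, contrary to (11). Hence, $w_k$ is nonincreasing.

The same argument applies to $-w$, so $w$ is $M$-Lipschitz. Now (11) gives $w'=p$ a.e. □

## 3. Main Results

We first pass from the MP to the DP.

**Theorem 3.1.** Every $L^2$-regular extremal synthesis is optimal. Under (A4) and (A5), so is every $H^{-1}$-regular extremal synthesis. In both cases, $W=V$, and (5) holds along every pair of the synthesis.

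**Proof.** Apply Lemmas 2.1 and 2.2 to the lines in (R2). On each of them, $W(s,\cdot)$ is $M$-Lipschitz and $W_{y_i}=p_i$ a.e. Since $W$ is continuous, it is Lipschitz in $y$, uniformly in $s$. By (6), it is then locally Lipschitz in $(s,y)$. By Rademacher's theorem, Fubini's theorem, and the measurability of $p$, the function $W$ is differentiable with $W_y=p$ at a.e. $(s,y)$.

Fix such a point, with extremal $(x,u,\psi)$. As $t\downarrow s$, identity (6) gives

$$0=(t-s)W_s(s,y)-\int_s^tH(\theta,x(\theta),u(\theta),\psi(s))\,d\theta+o(t-s).$$

Replacing $\psi(s)$ by $\psi(\theta)$ changes the integral by $o(t-s)$. By (3) and the continuity of $\mathcal H$,

$$W_s(s,y)=\mathcal H(s,y,W_y(s,y)).\tag{12}$$

Now fix any $s$ and any control $u$. The corresponding maps $y\mapsto x(t)$ are bi-Lipschitz. Hence, for a.e. $y$, the function $W$ is differentiable and satisfies (12) at $(t,x(t))$ for a.e. $t$. For such $y$,

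$$\frac d{dt}W(t,x(t))+L(t,x,u)=\mathcal H(t,x,W_y)-H(t,x,u,W_y)\ge0.$$

Integration gives $W(s,y)\le J(s,y;u)$, and continuity extends this to all $y$. Thus, $W\le V$. The reverse inequality holds because $W$ is a cost. Finally, (5) follows from Theorem 2.1. □

We next show that optimal syntheses usually have this regularity. For $A\in C([0,1];R^d)$, let $C^A$ denote the family of problems (1) with running cost

$$L^A(t,x,u)=L(t,x,u)+(A(t),f(t,x,u)),$$

and let $V^A$ be its value function. Thus, $A$ is a price charged on the velocity, and the dynamics are unchanged. Each of (A1)–(A5) is preserved, with a larger $K$.

Let $\varphi_1,\varphi_2,\dots$ be the cosine basis of $L^2(0,1;R^d)$:

$$\varphi_i=e_i,\qquad\varphi_{kd+i}(t)=\sqrt2\cos(k\pi t)\,e_i,\qquad k\ge1,\quad1\le i\le d.$$

With independent standard Gaussian variables $g_j$, put

$$A=\sum_{j\ge1}\sigma_jg_j\varphi_j,\qquad\sigma_j=\epsilon j^{-\kappa},\qquad0<\epsilon\le1,\quad\kappa>1/2.\tag{13}$$

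Almost surely, $A\in C^\gamma$ for every $\gamma<\kappa-1/2$ (Ref. 20).

**Theorem 3.2.** Assume (A4). Let $q\in\{0,1\}$, and let $A$ be given by (13), with $\kappa<2q+3/2$.

(i) Fix $s<1$ and a segment $\{\bar y+re_i:|r|\le R_0\}$. There is a random variable $S$ with

$$\mathbb ES\le C\epsilon^{-1/2}\tag{14}$$

such that the following holds almost surely. Outside a countable set of $r$, the problem $C^A$ has at most one optimal trajectory from $(s,\bar y+re_i)$. Over the remaining $r$ for which one exists, the variation in $E_q$ of $r\mapsto(\bar y+re_i,x(1),x(\cdot))$ is at most $S$. The constant $C$ depends only on $d,K,\kappa,q$, and $|\bar y|+R_0$.

(ii) Almost surely, every optimal synthesis of $C^A$ is $H^{-q}$-regular.

**Proof.** *Step 1. Reduction to coefficients.* Extend the velocity $v=\dot x$ of an arc by zero to $[0,s)$, and put $v_j=\int_0^1(v,\varphi_j)\,dt$. Integrating the cosine series of $v$ once or twice gives

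$$\|(x(s),x(1),x)\|_{E_q}\le C|x(s)|+C\Big(\sum_jw_jv_j^2\Big)^{1/2},\qquad w_j=j^{-2q-2}.\tag{15}$$

The assumption on $\kappa$ gives

$$\sum_jw_j^2\sigma_j^{-2}\le C\epsilon^{-2}.\tag{16}$$

*Step 2. Semiconcavity.* Write $a_j=\sigma_jg_j$. Fix $n$, freeze the coefficients $a_j$ with $j>n$, and regard

$$F(r,a)=V^A(s,\bar y+re_i)$$

as a function of $r$ and $a=(a_1,\dots,a_n)$. It is the infimum, over all controls, of the functions

$$J(s,\bar y+re_i;u)+\int_s^1(A(t),\dot x(t))\,dt.\tag{17}$$

By (A3), (A4), and Gronwall's inequality, both $J$ and $\dot x(t)$ have bounded Lipschitz derivatives in $r$, uniformly in $u$ and $t$. The function (17) is affine in $a$. By Bessel's inequality, its gradient in $a$ and the $r$-derivative of that gradient are bounded independently of $n$, for $|r|\le R_0+1$.

Thus, $F$ is locally semiconcave. For $|r|\le R_0$ and $\delta<1/2$, its mollifications $F^\delta$ satisfy

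$$|\nabla_aF^\delta|\le C,\qquad|F^\delta_r|\le\Lambda,\qquad B:=\Lambda I-D^2F^\delta\ge0,\tag{18}$$

where $\Lambda=C(1+\|A\|_{L^2})$ and $C$ is independent of $n$ and $\delta$.

*Step 3. The mixed derivatives.* Give the variable $r$ the index $0$. Since $B\ge0$, we have $(F^\delta_{0j})^2\le B_{00}B_{jj}$. Hence,

$$\Big(\sum_{j\le n}w_j(F^\delta_{0j})^2\Big)^{1/2}\le B_{00}^{1/2}\Big(\sum_{j\le n}w_jB_{jj}\Big)^{1/2}.\tag{19}$$

Integration in $r$ controls the first factor:

$$\int_{-R_0}^{R_0}B_{00}\,dr\le(2R_0+2)\Lambda.\tag{20}$$

For the second, Gaussian integration by parts gives $\mathbb EF^\delta_{jj}=\sigma_j^{-1}\mathbb E(g_jF^\delta_j)$. Therefore, by (16) and (18),

$$\begin{aligned}\mathbb E\sum_{j\le n}w_jB_{jj}&\le C+\sum_{j\le n}w_j\sigma_j^{-1}\big(\mathbb E|F^\delta_j|^2\big)^{1/2}\\&\le C+\Big(\sum_jw_j^2\sigma_j^{-2}\Big)^{1/2}\big(\mathbb E|\nabla_aF^\delta|^2\big)^{1/2}\le C/\epsilon.\end{aligned}\tag{21}$$

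Let $S_n^\delta$ be the integral over $[-R_0,R_0]$ of the left side of (19). With $\delta$ running through a fixed sequence, put

$$S'=\liminf_{n\to\infty}\liminf_{\delta\to0}S_n^\delta.$$

By (19)–(21), the Cauchy–Schwarz inequality, and Fatou's lemma, $\mathbb ES'\le C\epsilon^{-1/2}$.

*Step 4. The exceptional points.* The nondifferentiability set of a locally semiconcave function on $R^{1+n}$ is covered by countably many Lipschitz images of $[0,1]^n$ (Ref. 21, Chapter 4). Apply the area formula to their projections on the $a$-space. It shows that each of these images meets the line $R\times\{a\}$ in a finite set, for a.e. $a$.

The law of $(a_1,\dots,a_n)$ has a density, and these variables are independent of the other coefficients. Hence, almost surely, there is a countable set $N$ such that, for $r\notin N$ and every $n$, the function $F$ is differentiable at $(r,a_1,\dots,a_n)$.

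The use of Fubini's theorem here and below is legitimate. Indeed, $V^A(s,y)$ is jointly continuous in $(s,y,A)$, so nondifferentiability is a Borel condition on $(s,\bar y,A,r)$. The parameters at which a Borel set has an uncountable section form an analytic set, which is universally measurable (Ref. 22, Section 29).

*Step 5. Conclusion.* Let $r\notin N$, and take an optimal pair from $(s,\bar y+re_i)$, with velocity $v(r)$. Its function (17) touches $F$ from above. Hence, for $j\le n$,

$$v_j(r)=F_j(r,a)=\lim_{\delta\to0}F_j^\delta(r,a).$$

This determines the trajectory. If $r_0<\dots<r_k$ are such points in $[-R_0,R_0]$, then

$$\sum_{l=1}^k\Big(\sum_{j\le n}w_j|v_j(r_l)-v_j(r_{l-1})|^2\Big)^{1/2}\le\liminf_{\delta\to0}S_n^\delta.$$

Let $n\to\infty$ and apply (15) to differences of trajectories. This proves (i), with $S=C(R_0+S')$.

A map of bounded variation from a subset of $R$ into a Banach space has its range in a Lipschitz curve. To see this, parametrize the range by the variation, extend to the closure, and interpolate linearly across the gaps. The countably many exceptional trajectories are covered by constant curves.

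The objects $S'$ and $N$ are defined by $V^A$ alone, and $S'$ is Borel in $(s,\bar y,A)$. Take $R_0=1,2,\dots$ and apply Fubini's theorem. Almost surely, (R2) holds for all optimal syntheses at once. Finally, $W=V^A$ is continuous, and $p=V^A_y$ a.e. by Theorem 2.1. This gives (R1). □

**Remark 3.1.** The exponent in (14) cannot be improved. Take $\dot x_1=0$, $\dot x_2=u\in[-2,2]$, $L=0$, and

$$h(x)=\delta\sin(x_1/\sqrt\delta)\sin x_2,\qquad\delta=32\,\mathbb E\|A\|_{L^1}.$$

Then, $\delta$ is proportional to $\epsilon$, and $K$ stays bounded as $\epsilon\to0$. With probability at least $1/2$, the perturbation changes every cost by at most $\delta/8$. On this event, the optimal endpoint from $s=0$, $y=(r,0)$ has $\pm\sin x_2(1)\le-1/2$ wherever $\pm\sin(r/\sqrt\delta)\ge1/2$. Its variation on a unit segment is thus at least $c\epsilon^{-1/2}$.

Combining the two theorems gives the equivalence announced in Section 1.

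**Theorem 3.3.** Assume (A4). Either let $q=0$ and $0\le\gamma<1$, or assume (A5) and let $q=1$ and $0\le\gamma<3$. Let $A$ be given by (13), with $\gamma+1/2<\kappa<2q+3/2$. Then, almost surely, $A\in C^\gamma$ and the following statements hold.

(i) A synthesis of $C^A$ is optimal if and only if it is extremal and $H^{-q}$-regular.

(ii) Such a synthesis exists if $\Gamma$ is compact and the sets

$$\{(f(t,x,u),L(t,x,u)+c):u\in\Gamma,\ c\ge0\}\tag{22}$$

are convex.

The paths $A$ with these properties are dense in $C^\gamma([0,1];R^d)$.

**Proof.** Part (i) follows from Theorems 2.1, 3.1, and 3.2. The sets (22) for $L^A$ are linear images of those for $L$, so they are convex. Filippov's theorem (Ref. 23) gives an optimal pair for every $(s,y)$, which proves (ii).

For the last assertion, take any $A_0\in C^\gamma$. Apply what has been proved to $L^{A_0}$, with the same $g_j$ and with $\epsilon=1,1/2,1/3,\dots$. □

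**Remark 3.2.** In (ii), the family of trajectories can be chosen to contain all its final portions. Minimize $v_1,v_2,\dots$ successively over the compact set of optimal trajectories from $(s,y)$. This selects one trajectory. Its final portions are also selected, because each $v_j$ is additive in time.

**Remark 3.3.** The perturbations allowed under (A5) need not remove singular arcs. Consider $\dot x=u\in[-1,1]$, $L=x^2/2$, and $h=0$. Up to a constant, the perturbed cost is

$$\tfrac12\int_s^1(x-\dot A)^2\,dt+A(1)x(1).$$

When $A$ is small in $C^2$, the singular arc $x=0$ survives as $x=\dot A$. So Theorem 3.3 covers problems whose Hamiltonian system has no single-valued flow.

One might expect that a continuous field of extremals is always optimal. The next theorem shows that it is not.

**Theorem 3.4.** There are problems in $R^7$, satisfying (A1)–(A3) with $\Gamma$ a closed ball and $h=0$, which admit a continuous feedback $u^*(t,x)$ with the following properties:

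(a) the closed-loop trajectories are unique forward in time and depend continuously on $(s,y)$;

(b) all of them are extremals, with cost $W\equiv0$;

(c) for every $s<1$, they fail to be optimal on a nonempty open set of initial states.

In addition, either of the following can be arranged:

(i) $f=u$, $L$ is $C^\infty$ in $(t,x,u)$, and $u^*$ is Hölder continuous with every exponent less than $1$;

(ii) for a given integer $k\ge1$ and $0<\alpha<1/k$, the data have bounded continuous $x$-derivatives of orders $1,\dots,k$, and $y\mapsto x_{sy}(t)$ is locally $\alpha$-Hölder, uniformly in $s$ and $t$.

In each case, there is another running cost, of the same smoothness, for which $u^*$ gives the unique optimal synthesis, again with $W\equiv0$. This optimal synthesis is not $L^2$-regular.

**Proof.** *Step 1. An expanded one-form.* Let $\Sigma$ be the unit tangent bundle of a closed oriented surface of curvature $-1$, and let $\phi^\sigma$ be its geodesic flow. The generator $X_0$ and the two horocyclic fields $X_\pm$ form a global frame, with $D\phi^\sigma X_\pm=e^{\pm\sigma}X_\pm$. The one-form $\lambda_0$ dual to $X_+$ therefore satisfies $(\phi^\sigma)^*\lambda_0=e^\sigma\lambda_0$.

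Embed $\Sigma$ in the open unit ball of $R^7$. Its normal bundle is stably trivial and has rank $4>\dim\Sigma$, so it is trivial. Thus, a neighborhood of $\Sigma$ in the ball is diffeomorphic to $\Sigma\times R^4$.

Choose $\beta,\chi\in C_c^\infty(R^4)$ with $\beta\not\equiv0$, $0\le\chi\le1$, and $\chi=1$ near the support of $\beta$. Extend $Y=\chi X_0$ and $\lambda=\beta\lambda_0$ by zero to $R^7$, and regard $\lambda$ as a vector function. In the product neighborhood, the flow of $Y$ is $\Phi^\sigma(z,w)=(\phi^{\chi(w)\sigma}z,w)$. Hence, for $\sigma\ge0$,

$$D\Phi^\sigma(\xi)^T\lambda(\Phi^\sigma(\xi))=e^\sigma\lambda(\xi),\qquad|D\Phi^\sigma|\le Ce^\sigma.\tag{23}$$

*Step 2. The closed loop.* We run this flow for an infinite time while shrinking it to a point. Put $\tau=1/(1-t)$, and define

$$\mu=e^{-\sqrt\tau},\quad\nu=1\quad\text{in case (i)};\qquad\mu=e^{-\alpha\tau},\quad\nu=\mu\tau^3\quad\text{in case (ii)}.$$

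Choose $\zeta\in C_c^\infty(R^7)$ with $0\le\zeta\le1$ and $\zeta=1$ on the unit ball. In case (ii), require also that $|\xi||D\zeta(\xi)|\le1/\alpha-1$, which a slow logarithmic cutoff achieves. With $\xi=x/\mu$, put

$$b(t,x)=\dot\mu\,\zeta(\xi)\xi+\mu\tau^2Y(\xi),\qquad\Psi(t,x)=e^{-\tau}\mu^{-1}\lambda(\xi).$$

These functions are smooth for $t<1$, and $|b|\le C\mu\tau^2$. Both of them, as well as $u^*=b/\nu$, tend to zero uniformly as $t\to1$. We extend all functions to $t=1$ by continuity. Since $b$ is bounded and is smooth before $t=1$, the equation $\dot x=b(t,x)$ has property (a).

In the variable $\xi$, this equation reads

$$\dot\xi=\tau^2Y(\xi)-(\dot\mu/\mu)(1-\zeta(\xi))\xi.\tag{24}$$

The unit ball and its complement are invariant. In the ball, the flow from time $s$ to time $t$ is $\Phi^{\tau(t)-\tau(s)}$, and outside it $\lambda=0$. By (23), the closed-loop flow $X_{st}$ satisfies

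$$DX_{st}(y)^T\Psi(t,X_{st}(y))=\Psi(s,y),\quad s\le t<1.$$

Differentiating in $t$, we see that $\psi(t)=\Psi(t,X_{st}(y))$ solves

$$\dot\psi=-(D_xb)^T\psi,\qquad\psi(1)=0.\tag{25}$$

*Step 3. The problem.* Let $\Gamma$ be a closed ball containing the range of $u^*$ in its interior, and put

$$f=\nu(t)u,\qquad L=e^{-\tau}|\nu u-b|^2-(\Psi,\nu u-b),\qquad h=0.\tag{26}$$

In case (i), every derivative of $L$ is $O(e^{-\tau}\mu^{-n}\tau^n)$ for some $n$, and so tends to zero as $t\to1$. Thus, $L$ is $C^\infty$. In case (ii), the $x$-derivatives of order $j\le k$ are $O(e^{-\tau}\mu^{-j}\tau^6)$, which tends to zero since $k\alpha<1$. In both cases, (A1)–(A3) hold.

At $u=u^*(t,x)$, we have $L=0$ and $L_x=(D_xb)^T\Psi$. Hence, $W\equiv0$, and (25) is the adjoint equation (2). Moreover,

$$H(t,x,u,\Psi(t,x))=-(\Psi,b)-e^{-\tau}|\nu u-b|^2,$$

which is maximized at $u^*$. This proves (b).

If $\Psi(s,y)\ne0$, choose $u\in\Gamma$ with $\nu u=b+\delta\Psi$ at $(s,y)$, where $\delta>0$ is small. Then,

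$$L(s,y,u)=(e^{-\tau}\delta^2-\delta)|\Psi|^2<0.$$

Using this control for a short time, and the feedback afterward, gives a negative cost. This proves (c).

*Step 4. The Hölder estimates.* In case (i), $|D_{t,x}b|\le C\tau^n$ for some $n$. For two points at a small distance $\delta$, use this bound up to the time when $\mu=\delta$, and the bound $|b|\le C\mu\tau^2$ afterward. The two values of $b$ differ by at most $C\delta|\log\delta|^{n'}$, for a fixed $n'$.

In case (ii), (24) becomes

$$d\xi/d\tau=Y(\xi)+\alpha(1-\zeta(\xi))\xi.$$

The two fields have disjoint supports, and the second is $1$-Lipschitz. By (23),

$$|X_{st}(y)-X_{st}(y')|\le Ce^{(1-\alpha)\tau(t)}|y-y'|.$$

Use this bound while $e^{-\tau}\ge|y-y'|$. Afterward, each trajectory moves by at most

$$C\int_{\log(1/|y-y'|)}^\infty e^{-\alpha\tau}\,d\tau\le C|y-y'|^\alpha.$$

This gives (ii).

*Step 5. The second cost.* The synthesis satisfies (R1), since $p=\Psi$. By (c) and Theorem 3.1, it violates (R2) for $q=0$. This is a property of the trajectories alone. For the running cost $e^{-\tau}|\nu u-b|^2$, the same synthesis has cost zero and is the only optimal one. □

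**Remark 3.4.** The two problems in case (i) have the same dynamics, the same extremal feedback, and the same cost function $W$. The feedback is optimal in only one of them. Consequently, no regularity condition on the feedback, its trajectories, and $W$ can be both sufficient and necessary for the optimality of extremal syntheses in all $C^\infty$ problems. An equivalence such as Theorem 3.3(i) must exclude some problems.

## 4. Conclusions

Relation (5) leads from the DP to the MP. Rectifiability of the synthesis, with (R1), leads back from the MP to the DP, under the same assumptions. Under (A4), this regularity is almost surely necessary after a small random perturbation of the running cost. Thus, for fixed-horizon, free-endpoint problems, the two demands of the theory of regular synthesis can be met together in every dimension. By Theorem 3.4, Hölder continuity is no substitute for rectifiability under (A1)–(A3), and some exceptional problems are unavoidable.

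The perturbations that we allow have finite smoothness in time: $\gamma<1$ in general, and $\gamma<3$ for additive control. We do not know whether these bounds are sharp, or whether the conclusion holds for generic $C^\infty$ perturbations. Nor do we know whether a counterexample like that of Theorem 3.4 exists with analytic data.
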